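\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,hyperref}

\def\sS{{\mathbb S}}
\def\sR{{\mathbb R}}
\def\F{{\mathcal F}}
\def\grad{{\mathrm{grad}}}
\def\eps{\varepsilon}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\diag}{\mathrm{diag}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{case}{Case}

\title{\textbf{On Polynomial-Time Gradient Flows over Positive Definite}\\ \textbf{Matrices with Homogeneous Kernel Metrics}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask which Riemannian metrics on symmetric positive definite (SPD) matrices have a gradient flow that minimizes, in polynomial time, every smooth strongly convex cost with an SPD minimizer. We answer the question for homogeneous kernel metrics, which include the Affine-Invariant (AI), Log-Euclidean and Bures-Wasserstein metrics. The answer depends on the degree of homogeneity $r$. For each $r>1$, exactly one metric works up to scale, namely the Hessian metric. Every other metric of that degree needs time exponential in the dimension on some polynomially conditioned cost, starting from the identity. For $r<1$, no metric works. For $r=1$, under a regularity assumption on the tail of the kernel, a metric works exactly when its normalized kernel is asymptotic to the logarithmic mean, and some non-Hessian metrics qualify. As a consequence, rotation invariance, dilation invariance, compatibility with direct sums and polynomial-time convergence together characterize the AI metric. For $r>1$, the lower bound also holds for steepest descent with a prescribed constant step size.
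\end{abstract}

\section{Introduction}

Optimization over the set $\sS_{++}^n$ of $n\times n$ symmetric positive definite (SPD) matrices arises in covariance estimation, metric learning and matrix equations. A Riemannian algorithm for such a problem starts from a choice of metric. Common choices are the Affine-Invariant (AI) \cite{pennec}, Log-Euclidean (LE) \cite{arsigny} and Bures-Wasserstein (BW) \cite{bjl} metrics. All three are homogeneous members of the class of kernel metrics \cite{hiaipetz,thanwerdas}.

Han, Mishra, Jawanpuria and Gao \cite{han} asked how such metrics compare on generic costs. They compared BW with AI through curvature and through the condition number of the Riemannian Hessian at the minimizer. The comparison of condition numbers has since been extended to the Alpha-Procrustes metrics \cite{minh,zhou} and to a two-parameter family \cite{li}. It governs the rate near the minimizer, but it does not bound the time needed to get there.

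One global guarantee is classical. If the metric is the Hessian of a convex function, its gradient flow is a mirror flow, and a Bregman divergence gives an $O(1/t)$ rate on convex costs \cite{abb}. This covers AI, as well as the Bogoliubov-Kubo-Mori (BKM) metric behind matrix exponentiated gradient updates \cite{tsuda}. Many other gradient flows are known not to be mirror flows \cite{gws,lwla,berthier}, and a related duality property singles out BKM among monotone metrics \cite{grasselli}. These facts show that one method of proof is unavailable. They leave open whether the other flows are slow, and convergence rates are indeed known for the BW flow on particular costs \cite{martin}.

In this work, we determine which homogeneous kernel metrics have a polynomial global guarantee on smooth strongly convex costs with SPD minimizers. We know of no earlier classification of this kind. Our contributions are the following.

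\begin{itemize}
\item In each degree $r>1$, we show that the Hessian metric is the only one with such a guarantee. Any deviation from it, however small, forces time $e^{\Omega(n)}$ on a cost whose parameters are polynomial in $n$. This applies to the LE metric.
\item In degree $r=1$, we show that the Hessian property is not necessary. Under a regularity assumption, the guarantee holds exactly when the kernel is asymptotic to that of BKM. In degree $r<1$, the flow can leave the cone.
\item For $r>1$, we extend the lower bound to Riemannian steepest descent with a constant step size, where the hard cost depends on the step size. AI steepest descent needs only polynomially many iterations.
\item We deduce an axiomatic characterization of the AI metric, and we show that exactly two members of the family in \cite{li} have the guarantee.
\end{itemize}

Our lower bound uses a sequence of stalls whose lengths grow geometrically. This idea is due to Du et al.\ \cite{du}, who realized it for Euclidean gradient descent on a nonconvex function. Revealing the variables one at a time is also standard \cite{nesterov}. Here the cost must be convex, which rules out such a sequence for a mirror flow. The new ingredient is a $2\times2$ construction that obtains the geometric growth from the metric itself. The proofs are in the supplementary material.

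\section{Preliminaries}

We write $\sS^n$ for the symmetric matrices, $\langle U,V\rangle=\tr(UV)$, and $\|\cdot\|$ for the Frobenius norm. Convexity always means Euclidean convexity, and $\nabla f$ is the Euclidean gradient.

\paragraph{Kernel metrics.}
A \emph{kernel of degree} $r\in\sR$ is a smooth symmetric function $\phi:(0,\infty)^2\to(0,\infty)$ with $\phi(sx,sy)=s^r\phi(x,y)$. We normalize $\phi(1,1)=1$, which only rescales time. If $X$ has eigenvalues $\lambda_i$, the associated metric is
\[
g_X(U,V)=\sum_{i,j}\frac{U'_{ij}V'_{ij}}{\phi(\lambda_i,\lambda_j)},
\]
where a prime denotes entries in an orthonormal eigenbasis of $X$.

\paragraph{Gradient flow and steepest descent.}
With $G=\nabla f(X)$, the flow $\dot X=-\grad f(X)$ reads
\begin{equation}\label{eq:flow}
(\dot X)'_{ij}=-\phi(\lambda_i,\lambda_j)\,G'_{ij}.
\end{equation}
Steepest descent with step size $\eta$ is the iteration $X_{t+1}={\rm Exp}_{X_t}(-\eta\,\grad f(X_t))$. If $G$ is block diagonal whenever $X$ is, then both preserve the block structure and act block by block.

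\paragraph{Function class.}
For $K\ge2$, let $\F(n,K)$ consist of the $C^\infty$ functions $f:\sS^n\to\sR$ that satisfy
\[
K^{-1}\|U\|^2\le\langle\nabla^2f(X)[U],U\rangle\le K\|U\|^2\quad\text{for all }X,U,
\]
and whose minimizer $X^*$ satisfies $K^{-1}I\preceq X^*\preceq KI$. We write $f^*=f(X^*)$.

\begin{definition}[Efficient metric]
A metric, given in every dimension, is \emph{efficient} if there is a constant $C$ with the following property. For all $n$, $K$, $f\in\F(n,K)$ and $K^{-1}I\preceq X(0)\preceq KI$, the gradient flow exists for all $t\ge0$, and
\[
\|X(t)-X^*\|\le\eps\quad\text{whenever } 0<\eps\le\tfrac12\text{ and }t\ge(nK)^C\log(1/\eps).
\]
\end{definition}

\section{Comparing kernel metrics for convex optimization}

This section first rewrites the flow in coordinates that measure its departure from a mirror flow, and states the classification. We then give the upper bound, the exponential lower bound and two ways in which convergence can fail. We end with steepest descent.

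\paragraph{A key observation.}
Define the \emph{depth} $d$, the kernel $\phi_r$ and the \emph{distortion} $c$ by
\[
d(\lambda)=\int_\lambda^1s^{-r}\,ds,\qquad
\phi_r(x,y)=\frac{x-y}{d(y)-d(x)},\qquad
c(x,y)=\frac{\phi(x,y)}{\phi_r(x,y)},
\]
with $\phi_r(x,x)=x^r$. The distortion depends only on $x/y$, and $c(x,x)=1$.

If $H'=-d$, then $\phi_r$ is the kernel of the Hessian of $\tr H(X)$. In particular, $\phi_2=xy$ gives AI and the logarithmic mean $\phi_1$ gives BKM. No other kernel of degree $r$ gives a Hessian metric. Indeed, a potential can be averaged over the orthogonal group, and is then determined by its restriction to diagonal matrices.

The Daleckii-Krein formula \cite[Theorem V.3.3]{bhatia} says that the derivative of $X\mapsto d(X)$ multiplies eigenbasis entries by the divided differences of $d$, which equal $-1/\phi_r$. This gives the following lemma.

\begin{lemma}\label{lem:depth}
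If $X(t)$ solves \eqref{eq:flow} for some $G(t)$, then $D=d(X)$ satisfies $(\dot D)'_{ij}=c(\lambda_i,\lambda_j)\,G'_{ij}$.
\end{lemma}

For the Hessian metric, $D$ simply accumulates the gradients. The same holds for every kernel while $G$ commutes with $X$. Metrics of equal degree differ only in how fast they rotate eigenvectors.

The following assumption is used only in degree one.

\begin{assumption}\label{ass}
The limit $c_\infty=\lim_{x\to\infty}c(x,1)$ exists in $[0,\infty]$. If $c_\infty\in\{0,1\}$, then $|c(x,1)-c_\infty|=O((\log x)^{-\beta})$ for some $\beta>0$.
\end{assumption}

\begin{theorem}[Classification]\label{thm:main}
Let $\phi$ be a kernel of degree $r$.
\begin{itemize}
\item[(a)] If $r>1$, the metric is efficient if and only if $\phi=\phi_r$.
\item[(b)] If $r=1$ and Assumption \ref{ass} holds, the metric is efficient if and only if $c_\infty=1$.
\item[(c)] If $r<1$, the metric is not efficient.
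\end{itemize}
\end{theorem}

The theorem follows by combining Theorem \ref{thm:upper}, Theorem \ref{thm:lower} and Proposition \ref{prop:fail} below.

\subsection{Polynomial convergence}\label{sec:upper}

\begin{theorem}\label{thm:upper}
The metric is efficient if $r\ge1$ and $\phi=\phi_r$. It is also efficient if $r=1$ and Assumption \ref{ass} holds with $c_\infty=1$.
\end{theorem}

The first statement is the classical Bregman argument \cite{abb}. The second includes non-Hessian metrics, such as $\phi=(1+u^2/(1+u^4))\,\phi_1$ with $u=\log(x/y)$. In degree one, $c$ depends on the difference of two depths, and the flow cannot for long keep two depths close while the gradient couples them. For $r>1$, $c$ depends asymptotically on the ratio of the depths, so its effect persists at every scale.

\subsection{Exponential lower bound}\label{sec:lower}

We call $\phi$ \emph{amplifying} if either $r>1$ and $\phi\ne\phi_r$, or $r=1$ and $c_\infty$ exists and lies in $(0,\infty]\setminus\{1\}$. The next lemma explains the name. Apply a gradient $A$ for time $T$ and then a gradient $B$ for time $T$. The depth of some eigenvector then exceeds the gradient accumulated along it by a constant multiple of $T$.

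\begin{lemma}[Depth amplification]\label{lem:amp}
Let $\phi$ be amplifying. There are a diagonal $A\in\sS^2_{++}$, a matrix $B\in\sS^2$, a unit vector $\bar w$ and a number $\bar a>0$ with
\begin{equation}\label{eq:gain}
\bar a>\bar w^\top(A+B)\bar w,
\end{equation}
such that for every $\eps>0$ there is $\eps'\in(0,1)$ with the following property.

Let $T\ge1/\eps'$, $0\le d_0\le\eps'T$ and $0\le\mu\bar t\le\eps'T$. Let $X(t)\in\sS^2_{++}$ solve \eqref{eq:flow} on $[0,\bar t]$ with
\[
D(0)=d_0I,\qquad G(t)=\pi_A(t)A+\pi_B(t)B+\mu X(t).
\]
Here $\pi_A,\pi_B\ge0$ are continuous, the support of $\pi_A$ precedes that of $\pi_B$, $|\int\pi_A-T|\le\eps'T$, and $\int\pi_B\le(1+\eps')T$. Then:
\begin{itemize}
\item[(i)] $D(t)\succeq d_0I$ on $[0,\bar t]$.
\item[(ii)] If also $\int\pi_B\ge(1-\eps')T$, then $D(\bar t)w=aTw$ for a unit vector $w$ and a number $a$ with $\|w-\bar w\|\le\eps$ and $|a-\bar a|\le\eps$.
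\end{itemize}
\end{lemma}

We chain many $2\times2$ blocks. While block $k$ climbs back from its depth, the cost applies $B$ to block $k+2$ and $A$ to block $k+4$. Convexity limits how hard the later blocks can be pushed down in return for the pull on block $k$. The surplus in \eqref{eq:gain} nevertheless lets each wait exceed the previous one by a constant factor.

\begin{theorem}[Exponential time]\label{thm:lower}
Let $\phi$ be amplifying. There is $C$, depending only on $\phi$, such that for every sufficiently large odd $n$ there is $f\in\F(n,n^C)$ whose gradient flow from $X(0)=I$ satisfies
\[
\|X(t)-X^*\|\ge1\qquad\text{for all }t\le e^{n/C}.
\]
\end{theorem}

\subsection{Failure of convergence}\label{sec:fail}

The remaining cases fail already for $2\times2$ least squares.

\begin{proposition}\label{prop:fail}
In each case below, there is a strongly convex quadratic on $\sS^2$ with an SPD minimizer for which the stated behavior occurs.
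\begin{itemize}
\item[(a)] If $r<1$, the flow from $I$ reaches a singular matrix in finite time.
\item[(b)] If $r\ge1$ and $\phi(1,\lambda)=O(d(\lambda)^{-1-\beta})$ as $\lambda\to0$ for some $\beta>0$, then $\|X(t)-X^*\|\ge1$ for all $t$, for a nonempty open set of initial points.
\end{itemize}
The hypothesis of (b) holds if $r=1$ and Assumption \ref{ass} holds with $c_\infty=0$.
\end{proposition}

In (b), the eigenvectors freeze before they reach the right position. A related failure of affine scaling for semidefinite programs was found by Muramatsu \cite{muramatsu}.

\subsection{Riemannian steepest descent}\label{sec:rsd}

A step size above $2/K$ makes the minimizer of $\frac K2\|X-I\|^2\in\F(n,K)$ an unstable fixed point under every kernel metric. We therefore consider $\eta\le2/K$.

\begin{theorem}\label{thm:rsd}
(a) Let $r>1$ and $\phi\ne\phi_r$. There is $C$ such that the following holds for all sufficiently large odd $n$, with $K=n^C$. For every $\eta\in(0,2/K]$ there is $f\in\F(n,K)$ for which steepest descent from $I$ satisfies $\|X_t-X^*\|\ge1$ for all $t\le e^{n/C}/\eta$.

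(b) There are absolute constants $C,C'$ such that AI steepest descent with $\eta=(nK)^{-C}$ satisfies $\|X_t-X^*\|\le\eps$ for $t\ge(nK)^{C'}\log(1/\eps)$. This holds for all $f\in\F(n,K)$, $K^{-1}I\preceq X_0\preceq KI$ and $0<\eps\le\frac12$.
\end{theorem}

\section{Examples}\label{sec:ex}

Table \ref{tab} applies the classification to some standard metrics. Its kernels of degree one all satisfy Assumption \ref{ass}.

\begin{table}[h]
\centering\small
\caption{Worst-case behavior of the gradient flow on $\F(n,K)$.}\label{tab}
\begin{tabular}{llll}
\toprule
Metric & Kernel $\phi(x,y)$ & Degree & Behavior\\
\midrule
Euclidean & $1$ & $0$ & can leave the cone\\
Bures-Wasserstein & $(x+y)/2$ & $1$ & at least exponential time\\
Bogoliubov-Kubo-Mori & $(x-y)/\log(x/y)$ & $1$ & polynomial time\\
Log-Euclidean & $(x-y)^2/\log^2(x/y)$ & $2$ & at least exponential time\\
Affine-Invariant & $xy$ & $2$ & polynomial time\\
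Power family, $1\le r<2$ & $(xy)^{r/2}$ & $r$ & can fail to converge\\
Power family, $r>2$ & $(xy)^{r/2}$ & $r$ & at least exponential time\\
\bottomrule
\end{tabular}
\end{table}

\begin{case}[LE and AI]
Both metrics have degree two. LE steepest descent is ordinary gradient descent on $S\mapsto f(\exp S)$. By Theorem \ref{thm:rsd}, its worst-case iteration count is exponential, while that of AI is polynomial.
\end{case}

\begin{case}[BW and BKM]
Both kernels lie between $\min(x,y)$ and $\max(x,y)$. Hence both Riemannian Hessians at $X^*$ have condition number at most $\kappa(X^*)\,\kappa(\nabla^2f(X^*))$, which is the bound that favors BW over AI in \cite{han}. Of the two, only BKM is efficient.
\end{case}

\begin{corollary}\label{cor:pq}
Among the kernels $(x^py^q+x^qy^p)/2$ of \cite{li}, with real $p\ge q$, exactly two are efficient: $(p,q)=(1,1)$ and $(p,q)=(1,\frac12)$.
\end{corollary}

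\begin{corollary}[Characterization of AI]\label{cor:ai}
Let $g^n$ be smooth Riemannian metrics on $\sS^n_{++}$, $n\ge1$. Suppose that they are invariant under orthogonal conjugations and under dilations $X\mapsto sX$, and that $g^{n+m}$ restricts to the product of $g^n$ and $g^m$ on block diagonal matrices. Then the family is efficient if and only if it is a constant multiple of the AI metric.
\end{corollary}

\section{Conclusion and discussion}

In this paper, we have classified homogeneous kernel metrics by the global behavior of their gradient flows on strongly convex costs, under a tail assumption in degree one. Local analyses suggest matching the degree of the metric to the cost \cite{han,li}. Our results show that, once a degree $r>1$ is chosen, a polynomial global guarantee determines the rest of the metric.

The lower bounds are worst-case statements in exact arithmetic. The hard costs in Theorem \ref{thm:lower} depend on the metric and are not quadratic, and we do not claim that the bounds survive random initialization or noise. Projected and second-order methods are outside our scope. It would be interesting to know whether quadratic costs already force the same classification, and to remove Assumption \ref{ass}.

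\clearpage
\begin{center}\LARGE\textbf{Supplementary}\end{center}
\appendix

\section{Proof for Section \ref{sec:upper}: Polynomial convergence}\label{app:upper}

We write $u\lesssim v$ if $u\le(nK)^Cv$ with $C$ depending only on $\phi$.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
In both cases $c$ lies between positive constants $c_0$ and $c_1$. Hence
\[
c_0\min(x,y)^r\le\phi(x,y)\le c_1\max(x,y)^r.
\]
Along the flow, $\dot f=-\sum_{i,j}\phi(\lambda_i,\lambda_j)(G'_{ij})^2\le0$. Strong convexity and smoothness then give $\|X\|,\|G\|\lesssim1$. By Lemma \ref{lem:depth}, $\|\dot D\|\lesssim1$. Since $d(\lambda)\to\infty$ as $\lambda\to0$, the flow exists for all time.

Put $E=\dot D-G$, and consider the Bregman divergence
\[
\mathcal B=\tr H(X^*)-\tr H(X)+\langle D,X^*-X\rangle\ge0.
\]
By convexity of $f$, $\dot{\mathcal B}=\langle\dot D,X^*-X\rangle\le-(f-f^*)+\|E\|\,\|X^*-X\|$. As $f$ decreases,
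\begin{equation}\label{eq:breg}
T\,(f(X(T))-f^*)\lesssim1+\int_0^T\|E\|\,dt.
\end{equation}
If $\phi=\phi_r$, then $E=0$.

Now let $r=1$ and $c_\infty=1$. We may assume $\beta\le\frac12$. Write $d_i$ for the eigenvalues of $D$ and $\omega_{ij}=(1+(d_i-d_j)^2)^{-1/2}$. Then $E'_{ii}=0$, and Assumption \ref{ass} gives $|E'_{ij}|\lesssim\omega_{ij}^\beta|G'_{ij}|$.

We control these entries by a pairwise potential, in the spirit of virial and interaction Morawetz estimates. Let
\[
\psi(d_1,\dots,d_n)=\sum_{i,j}\sqrt{1+(d_i-d_j)^2},\qquad\Psi(D)=\psi(d_1,\dots,d_n).
\]
The function $\psi$ is convex, and $\Psi(D)=\tr\,(I+(D\otimes I-I\otimes D)^2)^{1/2}$ is smooth. The partial derivatives are $\psi_i=2\sum_k\tau(d_i-d_k)$, where $\tau(u)=u/\sqrt{1+u^2}$. Thus $\|\nabla\Psi\|\lesssim1$. When the eigenvalues are distinct, the Hessian of a spectral function is \cite{lewis}
\[
\nabla^2\Psi(D)[U,V]=\sum_{i,j}\psi_{ij}U'_{ii}V'_{jj}+\sum_{i\ne j}\frac{\psi_i-\psi_j}{d_i-d_j}U'_{ij}V'_{ij}.
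\]
Since $\tau$ is increasing, every index $k$ contributes a nonnegative amount to $(\psi_i-\psi_j)/(d_i-d_j)$. The indices $k=i,j$ together contribute $4\omega_{ij}$. Also $(\dot D)'_{ii}=G'_{ii}$, so the first sum is nonnegative for $(U,V)=(\dot D,G)$. Therefore
\begin{equation}\label{eq:virial}
\frac{d}{dt}\langle G,\nabla\Psi(D)\rangle\ge\langle\dot G,\nabla\Psi(D)\rangle+4c_0\sum_{i\ne j}\omega_{ij}(G'_{ij})^2.
\end{equation}
The case of repeated eigenvalues follows by perturbing them in a fixed eigenbasis.

We have $\|\dot G\|^2\le K^2\|\dot X\|^2\lesssim-\dot f$, and so $\int_0^T\|\dot G\|\,dt\lesssim\sqrt T$. For $T\ge1$, integrating \eqref{eq:virial} gives
\[
\int_0^T\sum_{i\ne j}\omega_{ij}(G'_{ij})^2\,dt\lesssim\sqrt T.
\]
For $0<\omega\le1$ and $R\ge1$ we have $\omega^{2\beta}\le R^{-2\beta}+R\omega$. Taking $R=T^{1/4}$ yields $\int_0^T\|E\|^2dt\lesssim T^{1-\beta/2}$. By Cauchy-Schwarz and \eqref{eq:breg}, $f(X(T))-f^*\lesssim T^{-\beta/4}$.

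In both cases, $f-f^*\le1/(8K^3)$ after a time $\lesssim1$. From then on $\|X-X^*\|\le1/(2K)$, so $X\succeq I/(2K)$ and
\[
\dot f\le-c_0(2K)^{-r}\|G\|^2\le-2c_0(2K)^{-r}K^{-1}(f-f^*).
\]
Together with $\|X-X^*\|^2\le2K(f-f^*)$, this proves efficiency.
\end{proof}

\section{Proofs for Section \ref{sec:lower}: Exponential lower bound}\label{app:lower}

\subsection{Depth amplification}

\begin{proof}[Proof of Lemma \ref{lem:amp}]
Let $\sigma_1=\diag(1,-1)$ and $\sigma_2=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. Write
\[
D/T=sI+z(\cos\theta\,\sigma_1+\sin\theta\,\sigma_2),
\]
so that the two depths are $T(s\pm z)$. As $T\to\infty$ and $s\to1$, the distortion $c(\lambda_1,\lambda_2)$ tends, locally uniformly in $z\in(0,1)$, to
\[
\hat c(z)=c\Big(\Big(\frac{1+z}{1-z}\Big)^{1/(r-1)},1\Big)\quad(r>1),\qquad\hat c(z)=c_\infty\quad(r=1).
\]
As $\phi$ is amplifying, there are $q,b>0$ with $q+b<1$ such that $\hat c-1$ is nonzero and of one sign on $[q,q+b]$. Set $A=I+q\sigma_1$ and $B=b\sigma_2$.

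\emph{The limiting trajectory.} If $\hat c$ is finite, solve on $0\le u\le1$ the system
\begin{equation}\label{eq:limit}
\frac{dz}{du}=b\sin\theta,\qquad z\frac{d\theta}{du}=\hat c(z)\,b\cos\theta,\qquad(z,\theta)(0)=(q,0).
\end{equation}
Then $z\in[q,q+b]$, and $\theta$ increases strictly within $[0,\pi/2)$. Let $(z_1,\theta_1)$ be the endpoint. The vector $y=z(\cos\theta,\sin\theta)$ satisfies
\[
\frac{dy}{du}=(0,b)+(\hat c-1)\,b\cos\theta\,(-\sin\theta,\cos\theta).
\]
Integrating, and pairing with $(\cos\theta_1,\sin\theta_1)$, gives
\[
J:=z_1-q\cos\theta_1-b\sin\theta_1=\int_0^1(\hat c-1)\,b\cos\theta\,\sin(\theta_1-\theta)\,du\ne0.
\]
If $\hat c=\infty$, put $(z_1,\theta_1)=(q+b,\pi/2)$. Then $J=q\ne0$.

Let $\varsigma$ be the sign of $J$. Let $\bar w$ be a unit eigenvector of $\cos\theta_1\,\sigma_1+\sin\theta_1\,\sigma_2$ with eigenvalue $\varsigma$, and let $\bar a=1+\varsigma z_1>0$. Then
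\[
\bar a-\bar w^\top(A+B)\bar w=\varsigma(z_1-q\cos\theta_1-b\sin\theta_1)=|J|,
\]
which is \eqref{eq:gain}.

\emph{The actual trajectory.} Here $o(1)$ refers to $\eps'\to0$. As long as $X\preceq I$, the term $\mu X$ changes each depth by at most $\mu\bar t\le\eps'T$ in total. It does not rotate the eigenvectors.

Before $\pi_B$ starts, all matrices are diagonal and $G\succeq0$, so $D\succeq d_0I$. At the end of this period, $s=1+o(1)$, $z=q+o(1)$ and $\theta=0$. Afterwards, put $u(t)=T^{-1}\int_0^t\pi_B$. Lemma \ref{lem:depth} gives
\[
s=1+o(1),\qquad z=q+o(1)+\int b\sin\theta\,du,\qquad z\,d\theta=c(\lambda_1,\lambda_2)\,b\cos\theta\,du.
\]
Hence $\theta\in[0,\pi/2]$ and $q-o(1)\le z\le q+b+o(1)$. The smaller depth is at least $(1-q-b-o(1))T>d_0$. This keeps $X\preceq I$ and proves (i).

In (ii), $u(\bar t)=1+o(1)$. If $\hat c$ is finite, it is smooth and $c=\hat c(z)+o(1)$. Gronwall's inequality with respect to $du$ shows that $(z,\theta)$ follows \eqref{eq:limit} up to $o(1)$. If $\hat c=\infty$, then $d\theta/du\ge N\cos\theta$ with $N\to\infty$. So $\theta\to\pi/2$ at each fixed $u>0$, and $z(\bar t)\to q+b$. In both cases $(s,z,\theta)(\bar t)\to(1,z_1,\theta_1)$. The limiting matrix has simple eigenvalues, and (ii) follows.
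\end{proof}

\subsection{The hard cost}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\textbf{Step 1: parameters.}
Take $A,B,\bar w,\bar a$ from Lemma \ref{lem:amp}. Put
\[
\alpha_A=\bar w^\top A\bar w>0,\quad\alpha_B=\bar w^\top B\bar w,\quad\gamma=\min\{\bar a,\ \bar a-\alpha_A-\alpha_B\}>0,\quad a_0=\alpha_A+|\alpha_B|+\gamma.
\]
Checking the three vertices of the triangle gives
\begin{equation}\label{eq:triangle}
-\bar a+\alpha_Bx+\alpha_Ax'\le-\gamma\qquad\text{for }1\ge x\ge x'\ge0.
\end{equation}
Fix $\eps<\min\{1,\bar a\}/2$, small enough that the $O(\eps)$ terms below are at most $\gamma/2$. Their constants depend only on $A,B,\bar a$. Take $\eps'$ from the lemma, and fix $\rho>1$ with $\rho^{-4}\ge1-\eps'/2$.

Let $n=2m+1$ with $m$ large. From now on, $o(1)$ refers to $m\to\infty$ and is uniform in all indices. Set
\[
\mu=m^{-2},\qquad\delta=m^{-3},\qquad\Lambda=10m^3,\qquad d_0=d(\delta)\ge3\log m,\qquad S=\frac{2d_0}{\eps\mu}.
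\]
We use unit vectors $w_k$ and numbers $a_k$, $1\le k\le m$. For $k\le4$ we set $(w_k,a_k)=(\bar w,a_0)$. The others are chosen in Step 5, subject to $\|w_k-\bar w\|\le\eps$ and $|a_k-\bar a|\le\eps$. Steps 2--4 hold for every such choice.

\medskip\noindent\textbf{Step 2: the cost.}
For $X\in\sS^n$, let $X_1,\dots,X_m$ be its consecutive $2\times2$ diagonal blocks. Let $\xi=X_{nn}$ and $x_k=w_k^\top X_kw_k$. Put $W_k=w_kw_k^\top+\eps(I-w_kw_k^\top)$. Define the affine functions
\begin{align*}
\ell_0&=m^3\sum_{i\le4}\tr X_i+\Lambda-\xi,\\
\ell_k&=-\mu\sum_{i<k}x_i-a_kx_k+\langle B,X_{k+2}\rangle+\langle A,X_{k+4}\rangle-k\mu\qquad(1\le k\le m),\\
\ell_{m+1}&=-\mu\sum_{i\le m}\langle W_i,X_i\rangle-(m+1)\mu.
\end{align*}
A term $\langle B,X_i\rangle$ or $\langle A,X_i\rangle$ is omitted unless $5\le i\le m$.

Let $M(\ell)=\mathbb E\max_j(\ell_j+\delta\zeta_j)$ be the usual regularized maximum. Here the $\zeta_j$ are independent, with a fixed smooth density supported in $[-\frac12,\frac12]$. The function $M$ is smooth and convex, and its second partial derivatives are $O(1/\delta)$. Its gradient $\pi=(\pi_0,\dots,\pi_{m+1})$ is a probability vector. If $\ell_j<\max_i\ell_i-\delta$, then $\pi_j=0$ and $\ell_j$ can locally be dropped from the maximum. Define
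\[
f(X)=M(\ell_0,\dots,\ell_{m+1})+\frac\mu2\big(\|X\|^2-\xi^2\big)+\frac{(\xi-3\Lambda)^2}{2\Lambda}.
\]
The eigenvalues of $\nabla^2f$ lie between $1/\Lambda$ and $O(m^{10})$. The gradient is block diagonal at block diagonal points.

Let $X^*=\diag(W_1,\dots,W_m,3\Lambda)$. At this point $\ell_0\le-1$ and $\ell_{m+1}=o(1)$. For $1\le k\le m$ we have $\ell_k\le-\gamma+O(\eps)\le-\gamma/2$, by \eqref{eq:triangle} if $k\ge5$ and by the choice of $a_0$ if $k\le4$. Thus $\pi_{m+1}=1$ and $\nabla f(X^*)=0$. So $X^*$ is the minimizer.

\medskip\noindent\textbf{Step 3: the active pieces.}
For $0\le k<m$, say that a block diagonal SPD matrix is in \emph{state $k$} if
\begin{itemize}
\item $X_i\preceq\delta I$ for $i>k$;
\item for $i\le k$, $w_i$ is an eigenvector of $X_i$, $x_i<1$, and the other eigenvalue is at most $\delta$;
\item $x_i\ge1-\eps$ for $i<k$, and $\xi\ge2\Lambda$ if $k\ge1$.
\end{itemize}
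We claim that in state $k$ only $\pi_k$ and $\pi_{k+1}$ can be nonzero.

For $j>k$ we have $\ell_j=-\mu\sum_{i\le k}x_i-j\mu+O(\delta)$. Hence $\ell_{k+1}=o(1)$, and $\ell_j<\ell_{k+1}-\delta$ for $j\ge k+2$.

For $1\le j<k$ we have $x_j\ge1-\eps$ and $x_{j+4}\le x_{j+2}+\eps$, where $x_i=0$ for $i>m$. So $\ell_j\le-\gamma+O(\eps)\le-\gamma/2$, as in Step 2. Finally, $\xi\ge2\Lambda$ implies $\ell_0\le8m^3-\Lambda\le-1$. This proves the claim, and also shows that $\pi_0=0$ in state $0$ once $\xi\ge2\Lambda$.

For $k\ge1$, the first condition alone gives $\ell_{k+1}-\ell_k=(a_k-\mu)x_k-\mu+O(\delta)$. Therefore
\begin{equation}\label{eq:switch}
\pi_k=0\quad\text{if }x_k\ge\tfrac12\text{ and }X_i\preceq\delta I\text{ for all }i>k.
\end{equation}

We start the flow at $\delta I$. We will define $T$ with $S=o(T)$, put $T_k=\rho^{\max(k-4,0)}T$, and construct times $0=t_0<t_1<\dots<t_m$ with the following property.
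\begin{quote}
$(\mathrm P_k)$\quad The flow is in state $k$ on $[t_k,t_{k+1}]$, and $t_{k+1}-t_k=(1+o(1))T_{k+1}$. On $[t_k+S,t_{k+1}]$ we have $\pi_{k+1}=1$, $\xi\in[2\Lambda,3\Lambda)$ and, if $k\ge1$, $x_k\ge1-\eps$. At time $t_{k+1}$, $w_{k+1}$ is an eigenvector of $X_{k+1}$ with eigenvalue $\delta$.
\end{quote}
To prove $(\mathrm P_k)$, we follow the flow that retains only $\ell_k$ and $\ell_{k+1}$ on $[t_k,t_k+S]$, and only $\ell_{k+1}$ afterwards. Once this trajectory is shown to have the stated properties, the claim, \eqref{eq:switch} and uniqueness identify it with the flow of $f$. It involves $(w_i,a_i)$ only for $i\le k+1$, so later choices do not change it.

We repeatedly use Lemma \ref{lem:depth} in the following form. If a block and its gradient stay diagonal in a fixed basis, then each depth changes at a rate equal to the corresponding entry of the gradient.

\medskip\noindent\textbf{Step 4: proof of $(\mathrm P_0)$.}
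The depth of $\xi$ changes at rate $-\pi_0-(3-\xi/\Lambda)$, which lies in $[-4,-1]$ while $\xi\le2\Lambda$. Until $\xi=1$ we have $\pi_0=1$, and all blocks shrink. This lasts for a time at least $d_0/4$, during which the first four blocks gain depth at least $m^3d_0/4$.

Block $1$ has gradient $m^3\pi_0I-a_0\pi_1\bar w\bar w^\top+\mu X_1$. By time $S$ it loses depth at most $a_0S=o(m^3d_0)$. Every other block is diagonal, with a diagonal positive semidefinite gradient. So the flow is in state $0$ on $[0,S]$.

The variable $\xi$ reaches $2\Lambda$ by time $d_0+\log(2\Lambda)\le S$. From then on $\pi_0=0$, and $\xi$ stays in $[2\Lambda,3\Lambda)$. Define
\[
T=\frac{m^3}{a_0}\int_0^S\pi_0\,dt\ \ge\ \frac{m^3d_0}{4a_0}.
\]
Then $S=o(T)$ and $d_0=o(T)$. At time $S$, all depths of the first four blocks equal $(1+o(1))a_0T$. Afterwards the depth of $x_1$ changes at rate $-a_0+\mu x_1$. It returns to $d_0$ at a time $t_1=(1+o(1))T$. The other depths of the blocks do not decrease. This proves $(\mathrm P_0)$.

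\medskip\noindent\textbf{Step 5: proof of $(\mathrm P_k)$ for $1\le k<m$.}
Assume $(\mathrm P_j)$ for all $j<k$. Then the flow is in state $k$ at time $t_k$. For $1\le j<k$, the weight $\pi_j$ is supported in $[t_{j-1},t_j+S]$ and has integral $(1+o(1))T_j$. Since $\rho>1$ is fixed, $t_k=O(T_k)$, and so $\mu t=o(T_k)$ for all $t=O(T_k)$.

Until $\pi_i$ becomes positive, a block $i\ge5$ has gradient
\[
\pi_{i-4}A+\pi_{i-2}B+\mu X_i.
\]
Its depths do not decrease before $\pi_{i-2}$ starts. By then $\pi_{i-4}$ has ended. Moreover, $T_{i-4}$ and $T_{i-2}$ lie in $[(1-\eps'/2)T_i,T_i]$. Hence Lemma \ref{lem:amp}, with $T_i$ in place of $T$, applies to this block as long as $\int\pi_{i-2}\le(1+o(1))T_{i-2}$.

\emph{Choice of parameters.} If $k+1\ge5$, both $\pi_{k-3}$ and $\pi_{k-1}$ have ended by time $t_k$. Let $(w_{k+1},a_{k+1})$ be the pair given by Lemma \ref{lem:amp}(ii) for block $k+1$ at time $t_k$. If $k+1\le4$, that block is still scalar and has gained only $o(T)$ in depth since time $S$. In both cases, at time $t_k$, the vector $w_{k+1}$ is an eigenvector of $X_{k+1}$ and
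\begin{equation}\label{eq:stored}
d(x_{k+1})=(1+o(1))\,a_{k+1}T_{k+1}.
\end{equation}

\emph{The interval $[t_k,t_k+S]$.} Block $k+1$ has gradient $-\pi_{k+1}a_{k+1}w_{k+1}w_{k+1}^\top+\mu X_{k+1}$. It keeps its eigenvectors, and $d(x_{k+1})$ changes by $O(S)=o(T)$. Its other depth does not decrease. The later blocks satisfy $X_i\preceq\delta I$ by monotonicity or by Lemma \ref{lem:amp}(i), because $\int\pi_k\le t_k-t_{k-1}+S$ and $\int\pi_{k+1}\le S$. So \eqref{eq:switch} is available.

Block $k$ also keeps its eigenvectors, and
\[
\frac{d}{dt}\,d(x_k)=-\pi_ka_k-\pi_{k+1}\mu+\mu x_k\le-\mu(1-x_k).
\]
By \eqref{eq:switch}, equality holds once $x_k\ge\frac12$. Thus $x_k$ increases, never reaches $1$, and passes $1-\eps$ within time $d_0/(\eps\mu)<S$.

A block $i<k$ has gradient $\mu(X_i-w_iw_i^\top)$, so $x_i$ stays in $[1-\eps,1)$. For all $i\le k$, the other eigenvalue of $X_i$ does not increase. The flow is therefore in state $k$.

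\emph{After time $t_k+S$.} Now $\pi_{k+1}=1$, and all blocks $i\le k$ behave as just described. The depth of $x_{k+1}$ changes at rate $-a_{k+1}+\mu x_{k+1}$. By \eqref{eq:stored}, it reaches $d_0$ at a time $t_{k+1}=t_k+(1+o(1))T_{k+1}$. Until then $\int\pi_{k+1}\le(1+o(1))T_{k+1}$, so the later blocks still satisfy $X_i\preceq\delta I$. This proves $(\mathrm P_k)$.

\medskip\noindent\textbf{Step 6: conclusion.}
For $t\le t_m$ we have $X_m\preceq\delta I$, whereas $W_m$ has eigenvalue $1$. Hence $\|X(t)-X^*\|\ge1-\delta$ up to time $t_m\ge\rho^{m-4}$.

Finally, set $\tilde f(Y)=\delta^{r-2}f(\delta Y)$. By homogeneity, $X(t)/\delta$ is the gradient flow of $\tilde f$. It starts at $I$ and stays at distance at least $1$ from the minimizer $X^*/\delta$ until time $t_m$. The eigenvalues of $\nabla^2\tilde f$ and of $X^*/\delta$ lie between $n^{-C}$ and $n^C$ for a suitable $C$. Enlarging $C$ gives $\rho^{m-4}\ge e^{n/C}$.
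\end{proof}

\section{Proof for Section \ref{sec:fail}: Failure of convergence}

\begin{proof}[Proof of Proposition \ref{prop:fail}]
(a) For $N\ge2$, let
\[
f(X)=\tfrac12(X_{11}+2-X_{22}/N)^2+\tfrac12(X_{22}/N-3)^2+X_{12}^2.
\]
The minimizer is $\diag(1,3N)$, and the flow from $I$ stays diagonal. While $X_{11}\le1$ and $X_{22}\le2$, the depth of $X_{11}$ changes at a rate in $[1,3]$, and that of $X_{22}$ at a rate in $[-6/N,0]$. For large $N$, $X_{22}$ cannot reach $2$ before time $1/(1-r)$. Since $d(0)=1/(1-r)$, the entry $X_{11}$ reaches $0$ by that time.

(b) Let
\[
\bar X=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad X^*=\begin{pmatrix}2&1\\1&1\end{pmatrix},\qquad\bar G=\begin{pmatrix}0&-1\\-1&1\end{pmatrix},\qquad U=\bar X-X^*.
\]
Then $\langle\bar G,U\rangle=1$ and $\|U\|=2$. The operator $\mathcal H[V]=V-\frac14\langle U,V\rangle U+\langle\bar G,V\rangle\bar G$ is positive definite and maps $U$ to $\bar G$. Take $f(X)=\frac12\langle\mathcal H[X-X^*],X-X^*\rangle$, so that $\nabla f(\bar X)=\bar G$.

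Let $\lambda_1>\lambda_2$ be the eigenvalues of $X$, and let $\theta$ be the angle of the leading eigenvector. For small $\eps$, consider the region $|\lambda_1-1|\le\eps$, $|\theta|\le\eps^2$, $0<\lambda_2\le\eps^2$. There
\[
G'_{11}=\langle\mathcal H[\bar X],\bar X\rangle(\lambda_1-1)+O(\eps^2),\qquad\tfrac12\le G'_{22}\le2,\qquad G'_{12}=O(1).
\]
So the flow points inward at $|\lambda_1-1|=\eps$, and $d(\lambda_2)$ increases at a rate in $[\frac12,2]$. By homogeneity and the hypothesis,
\[
|\dot\theta|=\frac{\phi(\lambda_1,\lambda_2)\,|G'_{12}|}{\lambda_1-\lambda_2}=O\big(d(\lambda_2)^{-1-\beta}\big).
\]
The total rotation is thus $O(d(\lambda_2(0))^{-\beta})$. If $|\lambda_1(0)-1|<\eps$, $|\theta(0)|<\eps^2/2$ and $\lambda_2(0)$ is small enough, the flow never leaves the region. In the region, $\|X-X^*\|\ge2-O(\eps)\ge1$.

For the last assertion, note that $\phi(1,\lambda)=c(1,\lambda)(1-\lambda)/d(\lambda)$ and that $d(\lambda)=\log(1/\lambda)$ when $r=1$.
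\end{proof}

\section{Proofs for Section \ref{sec:rsd}: Riemannian steepest descent}

\begin{proof}[Proof of Theorem \ref{thm:rsd}(a)]
We run the construction of Appendix \ref{app:lower} on the iterates. Each step is assigned duration $\eta$, and integrals become sums. That construction uses the dynamics in two ways, which we now check for discrete steps.

\emph{Commuting steps.} Block diagonal matrices, and matrices diagonal in a fixed orthonormal basis, are fixed sets of isometries. They are therefore totally geodesic, and they carry the product metric. So if a block commutes with its gradient, each eigenvalue $\lambda$ follows a geodesic of $d\lambda^2/\lambda^r$. If $g$ is the corresponding gradient entry, the depth changes by
\[
\eta g\,\big(1+O(\eta\lambda^{r-1}|g|)\big).
\]
In the construction, $\lambda\le3\Lambda$ and $|g|=O(m^3)$. For $\eta\le2n^{-C}$ with $C$ large, the change is thus $(1+o(1))\eta g$. It has the same sign as in the flow, and all estimates for commuting blocks change only by factors $1+o(1)$.

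There is no overshoot. When $x_k\ge\frac12$, the increment of $x_k$ is $o(1-x_k)$. When $\xi\ge2\Lambda$, the increment of $\xi$ is $o(3\Lambda-\xi)$. Earlier increments are $o(1)$. We take $t_{k+1}$ to be the last step before $x_{k+1}$ exceeds $\delta$. Its depth is then $d_0+o(1)$, which the factor $2$ in $S$ accommodates.

\emph{Rotating steps.} These occur only in the second period of Lemma \ref{lem:amp}. Use the coordinate
\[
Z=\frac{X^{1-r}}{(r-1)T}=\frac DT+O(1/T).
\]
Dilations multiply the metric by a constant and so preserve geodesics. Hence the geodesic equation in $Z$ does not depend on $T$. Write $c_Z[\cdot]$ for the multiplier in Lemma \ref{lem:depth}, which is also independent of $T$. On a compact neighborhood of the trajectory \eqref{eq:limit}, one step is
\[
Z\ \mapsto\ Z+\frac\eta T\big(\pi_B\,c_Z[B]+\mu X\big)+O\big(\eta^2\|G\|^2/T^2\big).
\]
The terms $\mu X$ sum to $O(\eps')$. The remainders sum to $O(\eta/T)$, since $\|G\|^2=O(\pi_B+\mu)$. This is a perturbed Euler scheme for \eqref{eq:limit}, with steps $\eta\pi_B/T$ of total length at most $1+\eps'$. The discrete Gronwall inequality keeps the iterates in the neighborhood and gives both conclusions of Lemma \ref{lem:amp}.

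Steps 1--6 now apply, with $(w_k,a_k)$ read from the iterates. The rescaling in Step 6 commutes with steepest descent, again because dilations preserve geodesics.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rsd}(b)]
We use $\lesssim$ as in Appendix \ref{app:upper}. With $P=X^{1/2}GX^{1/2}$, an AI step is $X^+=X^{1/2}e^{-\eta P}X^{1/2}$. Let $\Delta=f(X_0)-f^*\lesssim1$. On the initial sublevel set, $\|X\|,\|P\|\lesssim1$. For $C$ large, we thus have $\eta\|P\|\le1$, $4\eta\Delta\le1$ and
\[
0\preceq e^{\pm\eta P}-I\mp\eta P\preceq\eta^2P^2.
\]
Smoothness gives $f(X^+)-f(X)+\eta\|P\|^2\lesssim\eta^2\|P\|^2$. So, for $C$ large, $f(X^+)\le f(X)-\frac\eta2\|P\|^2$, and $\sum_t\eta\|P_t\|^2\le2\Delta$.

Let $Q=X^{-1/2}X^*X^{-1/2}$ and $V=\tr Q-\log\det Q$. Since $u-\log u\ge u/2$, we have $Q\preceq2VI$. Then
\[
V^+-V=\tr\big(Q(e^{\eta P}-I)\big)-\eta\,\tr P\le\eta\langle G,X^*-X\rangle+2\eta^2V\|P\|^2\le2\eta^2V\|P\|^2.
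\]
Hence $V_t\le e^{4\eta\Delta}V_0\lesssim1$, and so $\|X_t^{-1}\|\lesssim1$. It follows that $f(X_t)-f^*\le\frac K2\|G_t\|^2\lesssim\|P_t\|^2$. Each step therefore reduces $f-f^*$ by an inverse polynomial fraction.
\end{proof}

\section{Proofs for Section \ref{sec:ex}: Examples}

\begin{proof}[Proof of Corollary \ref{cor:pq}]
Let $a=p-q\ge0$ and $b=p+q-1=r-1$. At $(x,y)=(e^u,e^{-u})$, the kernel equals $\cosh(au)$. If $b<0$, the metric is not efficient by Theorem \ref{thm:main}(c).

If $b=0$, then $c=u\cosh(au)/\sinh u$. This tends to $0$ exponentially fast in $u$ if $a<1$, and to $\infty$ if $a\ge1$. Assumption \ref{ass} holds, and the metric is not efficient.

If $b>0$, then $\phi_r=b\sinh u/\sinh(bu)$. The identity $\phi=\phi_r$ becomes
\[
\sinh((b+a)u)+\sinh((b-a)u)=2b\sinh u.
\]
Comparing growth rates gives $a+b=1$. If $a=0$, then $b=1$. If $a>0$, then $|b-a|<1$, and the leading coefficients give $b=a=\frac12$. Both pairs satisfy the identity. They correspond to $(p,q)=(1,1)$ and $(1,\frac12)$.
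\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ai}]
Consider a diagonal point $X$. Conjugation by diagonal sign matrices shows that the directions $e_ie_j^\top+e_je_i^\top$, $i<j$, are orthogonal to each other and to the diagonal directions. The product property makes the diagonal directions mutually orthogonal.

By permutation invariance and the product property, the squared length of $e_ie_j^\top+e_je_i^\top$ is determined by $g^2$ at $\diag(\lambda_i,\lambda_j)$. Write it as $2/\phi(\lambda_i,\lambda_j)$, where $\phi$ is smooth, positive and symmetric. Rotation invariance at $\lambda I_2$ shows that $e_ie_i^\top$ has squared length $1/\phi(\lambda_i,\lambda_i)$. The family is thus a kernel metric, and dilation invariance gives $r=2$. After normalization, Theorem \ref{thm:main}(a) shows that it is efficient exactly when $\phi(x,y)=xy$.
\end{proof}

\end{document}
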